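# First-Order Uniform Depth-3 Threshold Circuits for Division and Powering

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold circuits are the usual discrete model of feedforward neural networks, and their depth measures parallel time. Siu and Roychowdhury showed that, with polynomial size and polynomially bounded weights, depth 3 suffices for multiplication, division and powering, and depth 4 for multiple product. For the last three problems the known circuits of these depths contain precomputed constants that are themselves multiple products. The known constructions that avoid this precomputation are deeper.

We prove that the same depths are attained by circuits in which every connection, weight and threshold is first-order definable and computable in time $(\log n)^{O(1)}$. For division this depth is optimal. We also obtain DLOGTIME-uniform constant-depth circuits of AND, OR, NOT and majority gates for division and powering with at most two majority gates on any path; the previous bound was three. The same construction shows that the sign and any given bit of an integer described by a straight-line program can be computed in $\mathrm{BPP}^{\mathrm{PP}}$.

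## 1 Introduction

A linear threshold gate reports whether a weighted sum of its Boolean inputs reaches a given threshold. A *threshold circuit* is an acyclic network of such gates. Its *size* is the number of gates, and its *depth* is the largest number of gates on a path. Very few layers of these gates are enough for the basic operations of arithmetic, even when the size and the weights are polynomially bounded.

A depth bound does not account for the work needed to find the weights. If they come from a long computation, part of the problem has been solved before the circuit starts. This is excluded by a *uniformity* condition, which requires that the weight between two gates be obtainable from their names by very weak means. Under a sufficiently strict condition, a circuit also gives an algorithm for numbers that are too long to write down, with one level of counting for each layer. It is therefore of interest to have the least depth and strict uniformity in the same circuit.

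## 2 Related Work

Siu and Roychowdhury [20] proved that polynomial-size circuits with polynomially bounded weights compute iterated addition in depth 2, multiplication, division and powering in depth 3, and multiple product in depth 4. Depth 3 is necessary for multiplication by Hajnal et al. [10], and for division by Hofmeister and Pudlák [13]. The upper bounds use the simulation of large weights by Goldmann, Håstad and Razborov [8], which was made explicit by Goldmann and Karpinski [9] and simplified by Hofmeister [12].

Division, powering and multiple product present a second obstacle to uniformity. Following Beame, Cook and Hoover [5], one computes the answer modulo many primes and converts it to binary by the Chinese remainder theorem. The weights for this conversion come from the digits of products of polynomially many primes. Chiu, Davida and Litow [6] showed how to compute such products in logarithmic space, so the circuits of [20] can be made logspace-uniform. Logarithmic space, however, is already enough to divide. Hesse, Allender and Barrington [11] reached DLOGTIME uniformity, at the price of a larger constant depth.

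Allender, Balaji and Datta [2] studied this price in terms of *majority depth*, which counts the majority gates on a path and ignores a constant number of AND, OR and NOT layers. They obtained DLOGTIME-uniform majority depth 3 for division and powering. Without uniformity, Maciel and Thérien [15] had obtained 2. This leaves the following question: *can strictly uniform circuits for these problems be as shallow as the nonuniform ones?*

The question also bears on numerical computation. Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [3] introduced the problems PosSLP and BitSLP, which ask for the sign and for a given bit of an integer described by a straight-line program. They placed both in the counting hierarchy and proved that BitSLP is #P-hard. The upper bound for BitSLP was improved in [2], where it was asked whether BitSLP lies in $\mathrm{PH}^{\mathrm{PP}}$. For the analogous problems on polynomials, where there are no carries, one level of counting was known to suffice [14].

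We answer both questions affirmatively, in the forms shown below. The middle column gives the best earlier bounds known to us.

| | Earlier | This paper |
|---|---|---|
| Uniformity of depth-3 division and powering, and of depth-4 multiple product | logarithmic space [6, 9, 20] | first-order and polylogarithmic time |
| DLOGTIME-uniform majority depth of division and powering | 3 [2] | 2 |
| BitSLP | $\mathrm{PH}^{\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}}}$ [2] | $\mathrm{BPP}^{\mathrm{PP}}$ |
| PosSLP | $\mathrm{P}^{\mathrm{PP}^{\mathrm{PP}^{\mathrm{PP}}}}$ [3] | $\mathrm{BPP}^{\mathrm{PP}}$ |

The new step is a conversion from residues to binary that needs no long product of primes. We approximate $2^{-k}$ by the integral over $[0,1]$ of an integer polynomial with a short formula. Termwise integration then gives fractions with small denominators. Two classical ideas lie behind this step. Integrals of integer polynomials are used in the Gelfond–Schnirelman approach to prime estimates (see [17]), and the approximation of $1/2$ by integer polynomials is a standard device of approximation theory (see [7]).

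Two restrictions should be noted. Our bounds on total depth use the uniformity of Definition 3, and we claim DLOGTIME uniformity only for the bounds on majority depth. Also, our conversion reads residues modulo prime powers, and not only modulo primes. These residues are available in all our applications.

## 3 Main Results

We write $\mathbf 1[\cdot]$ for the indicator of a condition and $\{x\}=x-\lfloor x\rfloor$. The size parameter is $n\ge2$.

**Definition 1** All inputs are nonnegative $n$-bit integers, and all outputs are in binary. *Iterated addition* and *multiple product* ask for the sum and the product of $n$ inputs. *Multiplication* asks for $XY$, and *powering* for $X^n$. *Division* asks for $\lfloor 2^\kappa X/Y\rfloor$, where $Y\geq1$ and the number $\kappa\ge0$ of fractional bits is any fixed integer polynomial in $n$.

**Definition 2** An integer is *small* if its absolute value is $n^{O(1)}$. A fraction is small if its numerator and denominator are. An *index* is a tuple of a constant number of small integers. A function of $n$ and of a string of $(\log n)^{O(1)}$ bits is *easy* if it is computable both

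(i) in deterministic time $(\log n)^{O(1)}$, and

(ii) by DLOGTIME-uniform constant-depth AND/OR/NOT circuits of size $n^{O(1)}$.

Condition (ii) is first-order definability with addition and multiplication [4]. In verifying it we may search over all values of an index.

Easy functions are closed under composition and under polylogarithmically many parallel applications. We use two known facts. First, every logspace-computable function is easy on arguments of length $(\log n)^{O(1)}$, by Nepomnjaščiĭ's theorem [18]. Second, iterated sums, iterated products and division with remainder are logspace-computable, both for integers and for integer polynomials with monic divisors [6, 11]. Inversion modulo a small integer and primality of a small integer are also easy: use Euclid's algorithm and [1] for (i), and search for (ii).

**Definition 3** A family of threshold circuits is *uniform* if its gates are named by an easy set of indices, and the weights, the thresholds and the names of the output gates are given by easy functions. Weights and thresholds must be small integers. We write $\mathrm U\widehat{LT}_d$ for the class of functions with uniform circuits of depth $d$.

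A function has *uniform majority depth $d$* if it has DLOGTIME-uniform, polynomial-size, constant-depth circuits of AND, OR, NOT and majority gates with at most $d$ majority gates on any path.

Thus $\mathrm U\widehat{LT}_d$ is a subclass of the class $\widehat{LT}_d$ of [20]. Our weights will be obtained by exponentiation in finite rings. The first lemma adapts the method of small roots from [11] to rings that may have superpolynomially many elements.

**Lemma 1** *Let $q=p^e$ be a small prime power. Let $f$ be a monic polynomial with coefficients in $\{0,\dots,p-1\}$, irreducible modulo $p$, with $p^{\deg f}$ small. Put $R=(\mathbb Z/q)[t]/(f)$. Then $u^s$ is an easy function of $q$, $f$, $u\in R$ and a small $s\ge0$. Powers with small exponents modulo any small positive integer are also easy.*

*Proof.* Repeated squaring gives (i), so we prove (ii). Elements of $R$ have $O(\log^2 n)$ bits. Hence sums and products of polylogarithmically many of them are easy.

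If $u\in pR$, then $u^s=u^{\min(s,e)}$ is such a product. Otherwise $u$ is a unit. The $p$-th power map sends $1+p^iR$ into $1+p^{i+1}R$ for $i\geq 1$, so
$$(1+\nu)^q=1\qquad(\nu\in pR).\tag{1}$$
Therefore the order of every unit divides the small integer $E=(p^{\deg f}-1)q$.

Let $r=O(\log n)$ be a prime not dividing $E$. Among the $p^{\deg f}$ elements $w$ with coefficients in $\{0,\dots,p-1\}$, exactly one satisfies $uw^r=1+\nu$ with $\nu\in pR$. Find it by search. Choose $0\le\sigma<q$ with $r\sigma\equiv-1\pmod q$, and compute
$$v_r=w(1+\nu)^\sigma=w\sum_{i<e}\binom{\sigma}{i}\nu^i .$$
This is easy because $e=O(\log n)$. By (1), $uv_r^{\,r}=1$.

Let $Q$ be the product of the primes $r\le C\log n$ that do not divide $E$. For a large constant $C$, Chebyshev's estimate gives $Q\ge E$. Put $b=(-sQ)\bmod E$, and choose $0\le c_r<r$ with $c_rQ/r\equiv b\pmod r$. Since $0\le b<Q$,
$$\sum_r c_rQ/r=b+c_0Q\quad\text{with}\quad 0\le c_0=O(\log n).$$
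The element $v=u^{c_0}\prod_r v_r^{\,c_r}$ is a product of polylogarithmically many factors, and $v^Q=u^{-b}=u^{sQ}$. As $\gcd(Q,E)=1$, it follows that $v=u^s$.

For a general small modulus, apply the case $f=t$ to each prime power dividing it, and search for the residue that agrees with all the results. ∎

A sum of polynomially many easy numbers need not be easy. We therefore keep sums unevaluated and let the next gate add their terms.

**Definition 4** A *$d$-sum* is an expression $\sum_{i\in I}w_ig_i$, where $I$ is an easy set of indices and $w_i$ is a small fraction that is an easy function of $i$. For $d\ge1$, the $g_i$ are the outputs of gate-disjoint circuits of depth at most $d$ which together form a uniform family. For $d=0$, they are the input bits and the constant 1, each listed once. The sum is *integral* if all $w_i$ are integers.

Sums may depend on further indices, which are then additional arguments of the easy functions. For $d\ge1$, a linear combination of $d$-sums over an easy index set, with easy small coefficients, is again a $d$-sum. One concatenates the lists of terms and gives each term its own copy of its circuit.

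The next lemma is the uniform version of Muroga's construction [16], which is also used in [20].

**Lemma 2** *Let $S_1,\dots,S_c$ be a constant number of integral $d$-sums, and let $\Phi$ be an easy function whose values are small fractions. Then $\Phi(S_1,\dots,S_c)$ is a $(d+1)$-sum. It is integral if $\Phi$ is integer-valued.*

*Proof.* Let $B$ be a fixed power of $n$ bounding every $|S_j|$. The map $\lambda(s)=\sum_j(2B+1)^{j-1}s_j$ is injective on $\{-B,\dots,B\}^c$. With $S=\lambda(S_1,\dots,S_c)$ we have
$$\Phi(S_1,\dots,S_c)=\sum_{s\in\{-B,\dots,B\}^c}\Phi(s)\bigl(\mathbf 1[S\ge\lambda(s)]-\mathbf 1[S\ge\lambda(s)+1]\bigr).$$
Each indicator is one threshold gate with easy small weights. ∎

We also need to round a sum that may be exponentially close to an integer. The method is that of [8, 9, 12]: examine each binary scale modulo many primes. We include a proof in order to check uniformity.

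**Lemma 3** *Let $U=\sum_{i\in I}w_ig_i$ be a $d$-sum, except that coefficients $2^{-s}$ with an easy small $s\geq0$ are also allowed. Suppose that on every input $U$ is at distance at least $2^{-L}$ from the integers, where $L\geq1$ is small and easy. Then $\lfloor U\rfloor\bmod2$ is in $\mathrm U\widehat{LT}_{d+2}$ and has uniform majority depth $d+1$.*

*Proof.* Choose an easy small even $J\ge2$ exceeding both $|I|$ and $\sum|w_i|$. Let
$$\phi(x)=\max(-1,\min(1,x)),\qquad \psi(x)=\phi(2x)-\phi(x).$$
Both functions are 1-Lipschitz. Also $|\psi|\le1/2$, and $\psi(x)=0$ for $|x|\ge1$. For an integer $j$ we have $\operatorname{sgn}(U-j)=\phi(2^L(U-j))$. Telescoping gives
$$(-1)^{\lfloor U\rfloor}=\sum_{j=-J}^{J}(-1)^j\operatorname{sgn}(U-j)=\sum_{j=-J}^{J}(-1)^j\Bigl(\phi(U-j)+\sum_{l=0}^{L-1}\psi\bigl(2^l(U-j)\bigr)\Bigr).\tag{2}$$
The last expression has $A=(2J+1)(L+1)\ge10$ terms.

For a prime $b$, let $\psi_b(x)=\sum_{\nu\in\mathbb Z}\psi(x-\nu b)$. This function has period $b$ and is 1-Lipschitz. It differs from $\psi(x)$ only if a nonzero multiple of $b$ lies at distance less than 1 from $x$, and then by at most $1/2$. The arguments of $\psi$ in (2) satisfy $|x|\le J2^L$. At most two integers are that close to $x$, and each nonzero one has at most $L+J$ prime divisors. Hence
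$$\psi_b(x)=\psi(x)\ \text{ for all but at most } 2(L+J)\text{ primes } b.\tag{3}$$
Let $\mathcal B$ be the set of primes up to a fixed power of $n$, chosen so that $|\mathcal B|\ge4A(L+J)$.

Put $H=4AJ$ and
$$S=\sum_i\lfloor Hw_i\rfloor g_i,\qquad S_{l,b}=\sum_i\bigl(\lfloor H2^lw_i\rfloor\bmod Hb\bigr)g_i .$$
These are integral $d$-sums. Indeed, for $w_i=\alpha/q$ the coefficient in $S_{l,b}$ is $\lfloor(H2^l\alpha\bmod Hbq)/q\rfloor$, which is easy by Lemma 1. For $w_i=2^{-s}$ it comes from a modular power if $l\ge s$, and from a right shift of $H$ otherwise. Rounding loses less than $1/H$ per term, so
$$S/H=U+\delta,\qquad S_{l,b}/H\equiv2^lU+\delta_l\pmod b,\qquad |\delta|,|\delta_l|\le\frac1{4A}\le\frac1{40}.\tag{4}$$

Now let
$$F=\sum_{b\in\mathcal B}\sum_{j=-J}^J(-1)^j\Bigl(H\phi(S/H-j)+\sum_{l=0}^{L-1}H\psi_b(S_{l,b}/H-2^lj)\Bigr).$$
Each term is an easy, small, integer-valued function of one integral $d$-sum, since $2^lj$ is needed only modulo $b$. By Lemma 2, $F$ is an integral $(d+1)$-sum.

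Compare $F/(H|\mathcal B|)$ with (2). Replacing $\psi$ by the average of the $\psi_b$ changes the value by at most $1/4$, by (3). The errors in (4) change it by at most another $1/4$. Thus the single gate $\mathbf 1[-F\ge0]$ outputs $\lfloor U\rfloor\bmod2$, in depth $d+2$.

For the bound on majority depth, we claim that for $|j|\le J$,
$$U>j\iff S/H-j\ge\tfrac18\ \text{ or }\ \exists\, l<L\ \ \forall\, b\in\mathcal B:\ \psi_b(S_{l,b}/H-2^lj)\ge\tfrac18 .$$
If $U-j\ge1/2$, the first condition holds. If $0<U-j<1/2$, some $l<L$ has $2^l(U-j)\in[1/4,1/2)$, and the second holds. If $U<j$, the first fails. The second fails as well, because for each $l$, (3) supplies a $b$ with $\psi_b(2^l(U-j))\le0$. This proves the claim.

The integer $\lfloor U\rfloor$ is odd exactly when some odd $j$ has $U>j$ but not $U>j+1$. So its parity is a first-order combination of the gates $\mathbf 1[S\ge s]$ and $\mathbf 1[S_{l,b}\ge s]$, which have depth $d+1$.

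It remains to replace each threshold gate by one majority gate. Treat minus the threshold as a weight on the constant 1, and let $B$ bound all weights. For each input $y$ of weight $w$ and each $1\le u\le B$, supply the pair $(y,1)$ if $u\le w$, the pair $(\neg y,0)$ if $u\le-w$, and $(0,1)$ otherwise. These pairs contribute $2wy$ to the excess of ones over zeros. They are selected by AND/OR/NOT circuits, by (ii). ∎

The first two problems need nothing more. The following theorem is essentially a combination of [9], [11] and [20].

**Theorem 1** *Iterated addition is in $\mathrm U\widehat{LT}_2$, and multiplication is in $\mathrm U\widehat{LT}_3$.*

*Proof.* Let $z_{i,j}$, $x_j$ and $y_j$ denote bit $j$ of the respective inputs. For bit $k$ of the answer, apply Lemma 3 with $L=k+1$ to
$$2^{-k-1}+\sum_i\sum_{j\le k}2^{j-k}z_{i,j}\qquad\text{or}\qquad 2^{-k-1}+\sum_{i+j\le k}2^{i+j-k}\,\mathbf 1[x_i+y_j\ge2].$$
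Here $d=0$ and $d=1$, respectively. ∎

Both depths are optimal [10, 20].

For the other three problems the answer $Z$ is available only through its residues. Suppose that, modulo 1, the number $2^{-k}$ is very close to a sum of small fractions. Multiplying by $Z$ then expresses $Z/2^k$ modulo 1 in terms of the residues of $Z$. The next two lemmas construct such fractions and show that each of them is easy.

**Lemma 4** *For integers $a\ge2$ and $k\ge1$, let*
$$W(t)=\bigl(1-(1-t)^a\bigr)^a,\qquad h(t)=\frac{1-(1-2t)^{a^2}}2,\qquad P(t)=W'(t)\,h(t)^k .$$
*Then $P$ has integer coefficients and degree less than $(k+1)a^2$, and*
$$\Bigl|\int_0^1P(t)\,dt-2^{-k}\Bigr|\le(a+2)2^{-a}.$$

*Proof.* The polynomial $h$ has integer coefficients because $(1-2t)^{a^2}\equiv1\pmod2$. Both $W$ and $h$ have degree $a^2$, which gives the degree bound.

On $[0,1]$ the function $W$ increases from 0 to 1, so $W'$ is a probability density. By Bernoulli's inequality, it gives mass at most $2^{-a}$ to $[0,1/(2a)]$, and mass $1-(1-2^{-a})^a\le a2^{-a}$ to $[1/2,1]$. On these two intervals $|h^k-2^{-k}|\le1$, since $0\le h\le1$.

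On the remaining interval, $0\le(1-2t)^{a^2}\le(1-1/a)^{a^2}\le2^{-a}$. Hence $0\le1/2-h\le2^{-a}$ there. The map $x\mapsto x^k$ is 1-Lipschitz on $[0,1/2]$, so $|h^k-2^{-k}|\le2^{-a}$. Adding the three contributions proves the estimate. ∎

**Lemma 5** *For small $k,M\ge1$ there are a set $I$ of indices, small prime powers $q_i$ and integers $0\le\alpha_i<q_i$ such that*
$$\sum_{i\in I}\frac{\alpha_i}{q_i}\equiv2^{-k}+\varepsilon\pmod1,\qquad|\varepsilon|\le2^{-M}.$$
*Membership in $I$ and the values $q_i,\alpha_i$ are easy functions of $k,M,i$.*

*Proof.* Take $a=2M+4$ and $D=(k+1)a^2$. Write the polynomial of Lemma 4 as $P=\sum_{j=1}^DP_{j-1}t^{j-1}$. Its integral is within $2^{-M}$ of $2^{-k}$.

For a prime $p\mid j$, let $q$ be the largest power of $p$ dividing $j$, and let $\beta_{j,p}$ be the inverse of $j/q$ modulo $q$. Then $\sum_{p\mid j}\beta_{j,p}\,j/q\equiv1\pmod j$, and so
$$\int_0^1P(t)\,dt=\sum_{j=1}^D\frac{P_{j-1}}j\equiv\sum_{j=1}^D\sum_{p\mid j}\frac{\beta_{j,p}P_{j-1}}q\pmod1.\tag{5}$$

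We split $P_{j-1}$ modulo $q$ into easy terms by the usual averaging over roots of unity. Fix $j$ and $p$. Let $\mu$ be least with $m=p^\mu-1\ge D$, so that $p^\mu\le D^2$. Let $\mathcal F$ be the set of monic irreducible factors of $t^m-1$ over $\mathbb F_p$, written with coefficients in $\{0,\dots,p-1\}$. These are the monic irreducible polynomials other than $t$ whose degree divides $\mu$, and each occurs once in the factorization.

For $f\in\mathcal F$, put $R_f=(\mathbb Z/q)[t]/(f)$ and $\zeta_f=t^q\in R_f$. Since $t^m\in1+pR_f$, equation (1) gives $\zeta_f^m=1$. We obtain a homomorphism of $\mathbb Z/q$-algebras
$$(\mathbb Z/q)[t]/(t^m-1)\longrightarrow\prod_{f\in\mathcal F}R_f,\qquad t\mapsto(\zeta_f)_f .$$
Both sides are free of rank $m$. Modulo $p$, the map is the Chinese remainder isomorphism composed with $t\mapsto t^q$, which is an automorphism because $\gcd(q,m)=1$. Its determinant is therefore a unit, and it is an isomorphism.

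Write $\operatorname{Tr}(u)$ for the trace, over $\mathbb Z/q$, of multiplication by $u$. On the left side, $\operatorname{Tr}(t^s)$ is $m$ if $m\mid s$ and 0 otherwise. Since $\deg P<m$, taking the trace of $t^{m-j+1}P(t)$ on both sides gives
$$mP_{j-1}\equiv\sum_{f\in\mathcal F}\operatorname{Tr}\bigl(\zeta_f^{\,m-j+1}P(\zeta_f)\bigr)\pmod q.\tag{6}$$
Let $I$ consist of the triples $i=(j,p,f)$ above, and set
$$q_i=q,\qquad \alpha_i=\beta_{j,p}\,m^{-1}\operatorname{Tr}\bigl(\zeta_f^{\,m-j+1}P(\zeta_f)\bigr)\bmod q .$$
The required congruence follows from (5) and (6).

It remains to check that these data are easy. The polynomial $f$ is encoded by the small integer $f(p)<2p^\mu$. Irreducibility is tested by computing $\gcd(f,t^{p^s}-t)$ for $1\le s<\deg f$ in (i), and by a search for factors in (ii). The element $\zeta_f$, its powers, and
$$W'(\zeta_f)=a^2(1-\zeta_f)^{a-1}\bigl(1-(1-\zeta_f)^a\bigr)^{a-1}$$
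are easy by Lemma 1.

To evaluate $h$, lift $\zeta_f$ to $\tilde\zeta\in(\mathbb Z/pq)[t]/(f)$ and compute $2h(\tilde\zeta)=1-(1-2\tilde\zeta)^{a^2}$ there. Halve the coefficients if $p=2$, and multiply by the inverse of 2 otherwise. This gives $h(\zeta_f)$ in $R_f$, and one more power gives $h(\zeta_f)^k$. Finally, $\operatorname{Tr}(u)$ is the sum over $s<\deg f$ of the coefficient of $t^s$ in $ut^s$, which is easy. ∎

We can now convert residues to binary. For an integer $Z$ of either sign, put $\operatorname{bit}_k(Z)=\lfloor Z/2^k\rfloor\bmod2$.

**Theorem 2** *Let $Z$ be an integer-valued function of the input with $|Z|<2^N$, where $N$ is small and easy, and let $d\ge1$. Suppose that the functions $\mathbf 1[Z\equiv r\pmod q]$ are $d$-sums indexed by $(q,r)$, for prime powers $q$ up to any fixed polynomial in $n$. Then the bits $\operatorname{bit}_k(Z)$, $0\le k\le N$, are in $\mathrm U\widehat{LT}_{d+2}$ and have uniform majority depth $d+1$.*

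*Proof.* Apply Lemma 5 with $k+2$ in place of $k$, and with $M=2N+4$. Put $V=2Z+1$ and
$$U=\sum_{i\in I}2\Bigl\{\frac{V\alpha_i}{q_i}\Bigr\}=\sum_{i\in I}\sum_{r=0}^{q_i-1}2\Bigl\{\frac{(2r+1)\alpha_i}{q_i}\Bigr\}\,\mathbf 1[Z\equiv r\ (\mathrm{mod}\ q_i)].\tag{7}$$
This is a $d$-sum. Because $V$ is an integer,
$$U\equiv\frac V{2^{k+1}}+2V\varepsilon\pmod2,\qquad|2V\varepsilon|\le2^{-N-2}.$$
The number $V/2^{k+1}=Z/2^k+2^{-k-1}$ has the same integer part as $Z/2^k$, and is at distance at least $2^{-N-1}$ from the integers. Hence $U$ is at distance at least $2^{-N-2}$ from the integers, and $\lfloor U\rfloor\bmod2=\operatorname{bit}_k(Z)$. Apply Lemma 3 with $L=N+2$. ∎

Our main theorem follows by computing the residues for each problem.

**Theorem 3**

1. *Powering is in $\mathrm U\widehat{LT}_3$ and has uniform majority depth 2.*
2. *Division is in $\mathrm U\widehat{LT}_3$ and has uniform majority depth 2.*
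3. *Multiple product is in $\mathrm U\widehat{LT}_4$.*

*Proof.* For an input number $X$ and a small modulus $q$, let $S_q(X)=\sum_j(2^j\bmod q)x_j$. This is an integral 0-sum congruent to $X$ modulo $q$.

*Powering.* The indicator of $X^n\equiv r\pmod q$ is an easy function of $S_q(X)$ by Lemma 1. It is a 1-sum by Lemma 2. Apply Theorem 2 with $d=1$ and $N=n^2$.

*Division.* Put $T=n+\kappa+1$ and $X'=2^{\kappa+1}X+1$, so that $X'<2^T$. For $1\le j\le n$ define the integer polynomial
$$G_j(y)=\frac{2^{jT}-(2^j-y)^T}{y}.$$
If $2^{j-1}\le Y<2^j$, let $Z=2^{(n-j)T}X'G_j(Y)$. If $Y=0$, let $Z=0$. For $Y\ge1$ we have
$$\frac Z{2^{nT+1}}=\frac{X'(1-\rho)}{2Y},\qquad 0<\rho=(1-Y/2^j)^T\le2^{-T}.$$
Since $0<X'\rho<1$, this number lies between $2^\kappa X/Y$ and $(2^\kappa X+\frac12)/Y$. Its integer part is therefore $\lfloor2^\kappa X/Y\rfloor$. So the required bits are bits of $Z$, and $0\le Z<2^{(n+1)T}$.

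For fixed $j$, the residue of $Z$ modulo $q$ is an easy function of $S_q(X)$ and $S_q(Y)$. To evaluate $G_j$, take $y\in\{1,\dots,q\}$ congruent to $Y$, compute the numerator modulo $qy$ by Lemma 1, and divide by $y$. The condition $2^{j-1}\le Y<2^j$ depends only on the two 0-sums $y_{j-1}$ and $\sum_{i\ge j}y_i$. By Lemma 2, its conjunction with $Z\equiv r\pmod q$ is a 1-sum. Summing over $j$, and adding $\mathbf 1[Y=0]$ when $r=0$, shows that Theorem 2 applies with $d=1$.

*Multiple product.* Let $Z=z_1\cdots z_n$ and $q=p^e$. We may assume $q\neq2$, since an indicator modulo 2 is a sum of two indicators modulo 4. If $p$ is odd, let $\gamma$ be a primitive root modulo $q$. If $p=2$, let $\gamma=5$. Every unit modulo $q$ has a unique form $(-1)^\eta\gamma^\ell$. Here $\eta=0$ and $0\le\ell<\varphi(q)$ for odd $p$, where $\varphi$ is Euler's function, while $\eta\in\{0,1\}$ and $0\le\ell<q/4$ for $p=2$.

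Attach a triple $(v_i,\eta_i,\ell_i)$ to each $z_i$. It is $(e,0,0)$ if $q\mid z_i$. Otherwise it is the unique triple with $v_i<e$ and
$$z_i\equiv p^{v_i}(-1)^{\eta_i}\gamma^{\ell_i}\pmod{p^{v_i}q}.$$
Whether $z_i$ has a given triple is an easy function of $S_{q^2}(z_i)$, so its indicator is an integral 1-sum. Summing over $i$ and over all triples, with the appropriate coefficients, shows that $v=\sum v_i$, $\eta=\sum\eta_i$ and $\ell=\sum\ell_i$ are integral 1-sums. Since $Z\equiv p^v(-1)^\eta\gamma^\ell\pmod q$, Lemma 2 expresses $\mathbf 1[Z\equiv r\pmod q]$ as a 2-sum $F_\gamma$, with $\gamma$ as an additional index.

For odd $p$ we avoid having to find a primitive root by averaging over all of them. Index the average by pairs $(\pi,\gamma)$, where $\pi$ is the sorted list of the prime factors of $\varphi(q)$ with multiplicity. This list is unique and has $O(\log n)$ bits. Given a pair, it is easy to verify $\pi$, to test whether $\gamma$ is a primitive root, and to compute the number $\varphi(\varphi(q))$ of primitive roots. Thus $\sum_{(\pi,\gamma)}F_\gamma/\varphi(\varphi(q))$ is a 2-sum for the same indicator. Apply Theorem 2 with $d=2$ and $N=n^2$. ∎

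By [13], division has no polynomial-size depth-2 circuits with polynomially bounded weights, even without uniformity. The total depth in part 2 is therefore optimal.

Finally we apply the construction to exponentially long numbers.

**Definition 5** A *straight-line program* starts from the constant 1 and applies $+$, $-$ or $\times$ to earlier values. Let $Z$ be its last value. *PosSLP* asks whether $Z>0$. *BitSLP* asks for the bit of $Z$ at a position given in binary.

**Theorem 4** *BitSLP and PosSLP are in $\mathrm{BPP}^{\mathrm{PP}}$.*

*Proof.* A program with $s\geq1$ instructions has $|Z|<2^N$ for $N=2^s$. Moreover, $\operatorname{bit}_N(Z)=1$ exactly when $Z<0$. Since we may also replace $Z$ by $-Z$, it suffices to compute $\operatorname{bit}_k(Z)$ for $k\le N$.

Take $n=N$. Indices now have $O(s)$ bits, and easy functions are computable in time polynomial in $s$. Each term $w_i=2\{V\alpha_i/q_i\}$ of (7) is computable in polynomial time, by running the program modulo $q_i$. Form $S$ and $S_{l,b}$ as in Lemma 3 for $U=\sum_iw_i$, with all $g_i=1$ and $L=N+2$. They are exponential sums of nonnegative polynomial-time computable integers. Hence they are #P functions and can be evaluated with a PP oracle. Estimate (4) holds for every $l\geq0$ and every $b$.

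Let $j$ be an integer nearest to $S/H$, and put $\Delta=U-j$. Then $2^{-L}\le|\Delta|<1$, and the sign of $\Delta$ determines $\lfloor U\rfloor$. We find this sign by binary search with a random modulus, in the manner of randomized protocols for comparison [19].

Call a prime *bad* if it divides a nonzero integer within distance 3 of some $2^l\Delta$ with $0\le l\le L+2$. There are at most $7(L+3)^2$ bad primes. In randomized polynomial time we can therefore choose a prime $b\ge5$ of $O(s)$ bits which, with probability at least $2/3$, is not bad. Assume that it is not.

Let $v_l\in[-b/2,b/2)$ be the residue of $S_{l,b}/H-2^lj$ modulo $b$, and call $l$ *low* if $|v_l|\le2$. By (4), $v_l=2^l\Delta+\delta_l-\nu b$ for some integer $\nu$. If $l$ is low, then $\nu=0$ by the choice of $b$, so $|v_l-2^l\Delta|\le1/40$. Conversely, $l$ is low whenever $|2^l\Delta|\le1$.

Thus $0$ is low and $L+2$ is not. Binary search, keeping one endpoint of each kind, finds in $O(s)$ steps a low $l$ such that $l+1$ is not low. Then $|2^l\Delta|>1/2$, and $v_l$ has the sign of $\Delta$. ∎

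Since $\mathrm{BPP}^{\mathrm{PP}}\subseteq\mathrm{PH}^{\mathrm{PP}}\cap\mathrm{PP}^{\mathrm{PP}}$, this answers the question of [2] and puts both problems in the second level of the counting hierarchy. The sum-of-square-roots problem reduces to PosSLP in polynomial time [3], so it is in $\mathrm{BPP}^{\mathrm{PP}}$ as well. Together with the #P-hardness proved in [3], Theorem 4 shows that BitSLP is equivalent to #P under randomized polynomial-time Turing reductions.
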